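\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\allowdisplaybreaks[4]
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{exa}{Example}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\qq}{\mathbb{Q}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Exact minimax Berry-Esseen bounds]{Exact minimax Berry-Esseen bounds for entropy and diversity indices on countable alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine, up to a factor $1+o(1)$, the smallest worst-case Kolmogorov distance to the normal law that any estimator of Shannon's entropy, or of a power sum of order $\mu\in(1/2,2)$, can achieve. The worst case is taken over distributions with asymptotic variance at least $\sigma_0^2$ and a bound on the tail sum $\sum p_i^\alpha$, for a stated range of $\alpha$, in the regime where rare letters dominate the error by a power of $n$. For $\mu\ge3/2$ and $\sigma_0$ below an explicit level, we also solve the problem with no tail condition. For entropy on $K$ letters, $n^\eta\le K=o(\sqrt n\ln n)$, the answer is $2\beta K/(\sigma_0\sqrt{2\pi n}\ln n)$, where $\beta$ is a Bernstein-type constant. If any uniformly consistent standard error may be used, it becomes $\beta K/(\sigma_0\sqrt{2\pi n}\ln(n/K))$. In this range the plug-in, Miller-Madow and jackknife estimators all miss the optimum by an unbounded factor.
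\end{abstract}

\maketitle

\section{Introduction}
A diversity index condenses a distribution on an alphabet of species, words or cell types into a single number. The classical examples are Shannon's entropy \cite{Shannon} and Simpson's index \cite{Simpson}. R\'enyi \cite{Renyi}, Hill \cite{Hill} and Patil and Taillie \cite{PT} embedded them in families whose member of order $\mu\ne1$ is a monotone function of the power sum $\sum p_i^\mu$. The usual confidence statements about these indices rest on a normal approximation, and they are only as reliable as that approximation.

Central limit theorems for the plug-in estimator on growing or infinite alphabets are due to Paninski \cite{P}, Zhang and Zhang \cite{ZZ} and Grabchak and Zhang \cite{GZ}. Chen et al.\ \cite{Chen} treated the Miller-Madow and jackknife estimators. Mesner \cite{Mesner} proved efficiency of a harmonic estimator when $p_i=o(i^{-2})$, and Hashino and Tsukuda \cite{HT} found the leading term of the plug-in bias under regular variation. Yu and Miao \cite{YM0,YM} obtained Berry-Esseen bounds. In \cite{YM} the bound for the power sum of order $\mu\in(3/2,2)$ is $O(n^{-(\mu-3/2)/2})$, and the bound for the jackknife entropy estimator contains the term $n^{-(1/2-\alpha)/2}$ when $\sum p_i^\alpha<\infty$, $\alpha<1/2$. These are upper bounds for particular estimators. They do not say how much of the error can be removed by a better bias correction.

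Arbitrary estimators have been studied from the point of view of risk. Following Valiant and Valiant \cite{VV}, Wu and Yang \cite{WY} and Jiao et al.\ \cite{JVHW} showed that the minimax mean squared error for entropy on $K$ letters has order $(K/(n\ln K))^2+(\ln K)^2/n$ when consistent estimation is possible. This suggests a logarithmic gain over the plug-in estimator. It does not determine the accuracy of the normal approximation, because a bias that is negligible in the risk can still be the leading term of the Kolmogorov distance.

Here we minimize the Berry-Esseen error over all estimators and find its exact asymptotics. We work with tail conditions of the form $\sum p_i^\alpha\le R$, which appear in \cite{GZ,Chen,YM}, and with variance bounded away from zero. Under the assumptions of Section 2, the minimum is asymptotic to $\Phi(t_n)-1/2$ for an explicit sequence $t_n$. We also solve the problem in which the statistician chooses a consistent standard error as well, and its constant is in general strictly smaller. The assumptions exclude bounded alphabets and other cases in which the error due to rare letters does not exceed $n^{-1/2}$ by a power of $n$.

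Unbiased estimation of an approximant, and the dual construction of two priors, come from Lepski, Nemirovski and Spokoiny \cite{LNS} and were developed in \cite{CL,WY,JVHW,PW}. Cai and Low \cite{CL} found Bernstein's constant in an exact Gaussian minimax risk. Two further steps are needed for distribution functions. The first is a testing bound in which the rare letters enter only through a squared Hellinger distance, in the spirit of Pfanzagl's second-order theory \cite{Pf}. The second turns a large oscillating bias correction into Gaussian noise of known variance, by a device related to randomized response \cite{Warner}. Minimax coverage error was considered earlier, for a mean, by Hall and Jing \cite{HJ}.

The general theorems are in Section 2. Section 3 specializes them to Shannon's entropy and compares the optimum with the classical estimators. Section 4 contains the proofs.

\section{Diversity Indices}
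For $1/2<\mu<2$ and $x\ge0$, put
\[
g(x)=\frac{x-x^\mu}{\mu-1}\quad(\mu\ne1),\qquad g(x)=-x\ln x\quad(\mu=1).
\]
Throughout, the tail exponent $\alpha$ satisfies
\begin{equation}\label{range}
(\mu-1)_+\le\alpha\le\min\{1,\mu-1/2\}.
\end{equation}
The constant in our results is the value of an approximation problem.

\begin{defn}\label{def}
A triple $(\Psi,\beta_-,\beta_+)$ is \emph{admissible} if $\beta_\pm\ge0$, the function $\Psi$ is even, entire of exponential type at most $2$ and real on $\rr$, $\Psi(0)=0$, and
\[
-\beta_-|w|^{2\alpha}\le\Psi(w)-g(w^2)\le\beta_+|w|^{2\alpha},\qquad w\in\rr\setminus\{0\}.
\]
We write $\beta=\beta_{\mu,\alpha}$ for the infimum of $(\beta_-+\beta_+)/2$ over admissible triples.
\end{defn}

Lemma \ref{dual} shows that $0<\beta<\infty$. Two values are classical, through Bernstein's limit relations between polynomial and entire approximation \cite{Ganz}. The number $\beta_{3/2,1}=0.2801\ldots$ is Bernstein's constant \cite{VC}. The number $\beta_{1,0}$ is the limit of $d^2$ times the error of best uniform approximation of $x\ln x$ on $[0,1]$ by polynomials of degree $d$, numerically about $0.227$ \cite{JVHW}. The proofs do not use these identifications.

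Let $X_1,\dots,X_n$ be independent with distribution $\bP=\{p_i,i\ge1\}$ on the alphabet $\{1,2,\dots\}$. Sums over letters include only those with $p_i>0$. The index and its asymptotic variance are
\[
\theta=\theta(\bP)=\sum_ig(p_i),\qquad
\sigma^2=\sigma^2(\bP)=\sum_ip_ig'(p_i)^2-\Big(\sum_ip_ig'(p_i)\Big)^2 .
\]
For $\mu\ne1$, $\theta$ is an affine function of $\sum p_i^\mu$, so the two have the same standardized errors. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and put $d_\bP(Y)=\sup_x|\pp(Y\le x)-\Phi(x)|$. The \emph{minimax Berry-Esseen error} of a class $\cP$ is
\[
D_n(\cP)=\inf_{\hat\theta_n}\sup_{\bP\in\cP}d_\bP\Big(\frac{\sqrt n(\hat\theta_n-\theta)}{\sigma}\Big).
\]
Estimators may be randomized and may depend on the class.

Fix $\sigma_0>0$ and an integer $J$ such that some distribution on $\{1,\dots,J\}$ has $\sigma>\sigma_0$. For $R=R_n>0$ let
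\begin{equation}\label{class}
\cP_n=\Big\{\bP:\ \sum_{i>J}p_i^\alpha\le R_n,\ \ \sigma(\bP)\ge\sigma_0\Big\}.
\end{equation}
When $\alpha=0$, the first condition bounds the number of letters. Put
\begin{equation}\label{ts}
k_n=R_nn^\alpha,\qquad u_n=k_nn^{1/2-\mu},\qquad t_n(s)=\frac{\beta u_n}{\sigma_0\,s^{\mu-\alpha}},
\end{equation}
and let $t_n=t_n(s_n)$ and $t_n^*=t_n(s_n^*)$, where
\[
s_n=(\mu-\tfrac12)\ln n,\qquad s_n^*=\ln(n^{2\mu-1}/k_n).
\]

\begin{thm}\label{A}
Let \eqref{range} hold with $\alpha<1$. Assume that $\inf_nR_n>0$, that $t_n$ is bounded, and that for some $\eta>0$ and all large $n$,
\begin{equation}\label{growth}
n^{(\mu-1)_++\eta}\le k_n=o(n).
\end{equation}
Then
\[
D_n(\cP_n)=(1+o(1))\Big(\Phi(t_n)-\frac12\Big).
\]
In particular, $D_n(\cP_n)\sim t_n/\sqrt{2\pi}$ when $t_n\to0$.
\end{thm}

In applications $\sigma$ is replaced by a standard error. We call positive statistics $\hat\sigma_n$ \emph{consistent} if $\hat\sigma_n/\sigma(\bP)\to1$ in probability, uniformly over $\bP\in\cP_n$.

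\begin{thm}\label{B}
Under the assumptions of Theorem \ref{A}, every sequence $(\hat\theta_n,\hat\sigma_n)$ with consistent $\hat\sigma_n$ satisfies
\[
\sup_{\bP\in\cP_n}d_\bP\Big(\frac{\sqrt n(\hat\theta_n-\theta)}{\hat\sigma_n}\Big)\ge(1+o(1))\Big(\Phi(t_n^*)-\frac12\Big),
\]
and there is such a sequence for which equality holds.
\end{thm}

For orders $\mu\ge3/2$ the tail condition can be removed. The function
\[
\varsigma(q)=\frac{\mu}{\mu-1}\sqrt{q^{2\mu-1}(1-q)}
\]
is then strictly increasing on $[0,1/2]$.

\begin{thm}\label{C}
Let $3/2\le\mu<2$ and $\sigma_0=\varsigma(q_0)$ with $0<q_0<1/2$. The conclusions of Theorems \ref{A} and \ref{B} hold for $\cP_n=\{\bP:\sigma(\bP)\ge\sigma_0\}$, with $\alpha=1$ and $R_n=1-q_0$ in \eqref{ts}. In particular,
\[
D_n(\cP_n)\sim\frac{\beta_{\mu,1}(1-q_0)}{\sigma_0\sqrt{2\pi}}\cdot\frac{n^{3/2-\mu}}{\big((\mu-\frac12)\ln n\big)^{\mu-1}}.
\]
\end{thm}

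\begin{rem}
The two logarithms have a simple origin. Reducing the standardized bias to $t_n(s)$ costs an excess variance of about $k_nn^{1-2\mu}e^s$. Under standardization by $\sigma$, this excess enters the Kolmogorov distance linearly and must stay below the bias, which gives $s_n$. A standard error can absorb the excess, which then only has to tend to zero. This gives $s_n^*$.
\end{rem}

\begin{rem}\label{derand}
The three theorems remain true if only nonrandomized estimators are allowed. This is verified in Section 4.
\end{rem}

Taking $R_n$ constant in Theorems \ref{A} and \ref{B} gives the following.

\begin{cor}\label{fixed}
Let $R$ be fixed, $(\mu-1)_+<\alpha\le\mu-1/2$ and $\alpha<1$. For the class \eqref{class},
\[
D_n(\cP_n)\sim\frac{\beta_{\mu,\alpha}R}{\sigma_0\sqrt{2\pi}}\cdot\frac{n^{\alpha+1/2-\mu}}{\big((\mu-\frac12)\ln n\big)^{\mu-\alpha}}.
\]
Optimal studentization multiplies this by $\big((\mu-\frac12)/(2\mu-1-\alpha)\big)^{\mu-\alpha}$, which is less than one when $\alpha<\mu-1/2$.
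\end{cor}

\begin{exa}
For $1<\mu\le3/2$, Theorem 2.1 of \cite{YM} assumes that $\sum p_i^{\mu/2}$ is bounded and gives the rate $n^{-(\mu-1)/4}$. By Corollary \ref{fixed}, the optimal rate for $\alpha=\mu/2$ is $n^{-(\mu-1)/2}(\ln n)^{-\mu/2}$. At $\mu=3/2$, Theorem \ref{C} gives a uniform normal approximation with no tail condition, and its optimal error is asymptotic to
\[
\frac{0.2801\ldots\times(1-q_0)}{\sigma_0\sqrt{2\pi\ln n}}.
\]
\end{exa}

\section{Shannon's entropy and its bias-corrected estimators}
Now let $\mu=1$, so that $\theta=H=-\sum p_i\ln p_i$ and $\sigma^2=\mathrm{Var}(\ln p_{X_1})$. This variance is unbounded over finitely supported distributions, so every $\sigma_0>0$ is allowed once $J$ is large enough. Let $\mathcal M_K$ be the class of distributions on $\{1,\dots,K\}$ with $\sigma\ge\sigma_0$, where $K=K(n)\ge J$.

\begin{thm}\label{H}
If $n^\eta\le K=O(\sqrt n\ln n)$ for some $\eta>0$, then
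\[
D_n(\mathcal M_K)\sim\Phi\Big(\frac{2\beta_{1,0}K}{\sigma_0\sqrt n\ln n}\Big)-\frac12,
\]
and the optimal studentized error, in the sense of Theorem \ref{B}, is asymptotic to
\[
\Phi\Big(\frac{\beta_{1,0}K}{\sigma_0\sqrt n\ln(n/K)}\Big)-\frac12 .
\]
For an arbitrary sequence $K\ge J$, $D_n(\mathcal M_K)\to0$ if and only if $K=o(\sqrt n\ln n)$.
\end{thm}

We compare this with the three estimators studied in \cite{YM}. Let $\hat H_n$ be the entropy of the empirical distribution, $\hat H_n^{(j)}$ the same quantity with $X_j$ deleted, and $\hat K$ the number of observed letters. The Miller-Madow and jackknife estimators are
\[
\hat H_{MM}=\hat H_n+\frac{\hat K-1}{2n},\qquad
\hat H_{JK}=n\hat H_n-\frac{n-1}n\sum_{j=1}^n\hat H_n^{(j)}.
\]

\begin{thm}\label{classical}
Under the assumptions of Theorem \ref{A} with $\mu=1$, there is $c>0$ such that each $\hat H\in\{\hat H_n,\hat H_{MM},\hat H_{JK}\}$ satisfies, for large $n$,
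\[
\sup_{\bP\in\cP_n}d_\bP\Big(\frac{\sqrt n(\hat H-H)}\sigma\Big)\ge c\min\{1,R_nn^{\alpha-1/2}\}.
\]
Over $\mathcal M_K$ with $n^\eta\le K=O(\sqrt n\ln n)$, the supremum is at least $c\min\{1,K/\sqrt n\}$.
\end{thm}

\begin{exa}
For fixed $R$ and $0<\alpha\le1/2$, Corollary \ref{fixed} reads
\[
D_n(\cP_n)\sim\frac{\beta_{1,\alpha}R}{\sigma_0\sqrt{2\pi}}\;n^{\alpha-1/2}\Big(\frac2{\ln n}\Big)^{1-\alpha}.
\]
The three classical estimators lose at least a factor of order $(\ln n)^{1-\alpha}$. At $\alpha=1/2$ none of them is uniformly asymptotically standard normal, whereas the optimal error tends to zero like $(\ln n)^{-1/2}$.
\end{exa}

\section{Proofs of main results}
Theorems \ref{A}--\ref{C} are proved together. In the setting of Theorem \ref{C} we put $J=1$ and fix $\eta\in(0,2-\mu)$. We write $k=k_n$ and $u=u_n$, take $n$ large, fix a small $\eps>0$, and let $s\in[s_n/4,4s_n]$.

Constants may depend on the fixed parameters and on $\eps$. All estimates are uniform in $\bP\in\cP_n$. The notation $x\lesssim y$ means $|x|\le C(\ln n)^Cy$, while $\asymp$ means equality up to constant factors. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(n^{-A})$ for every $A$.

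Put $\kappa=\min\{\mu,1\}-1/2$, $L=\ln^2n$ and
\[
e_n^2=un^{-\kappa}=n^{1-2\mu}\,k\,n^{(\mu-1)_+}.
\]
The assumptions give
\begin{equation}\label{basic}
\begin{gathered}
\sum_i(np_i)^\alpha\le C_0k,\qquad n^\eta\le k\le n,\qquad u\lesssim t_n\le C,\\
n^{-\kappa}\le n^{-\eta/2}e_n\le n^{-\eta}u.
\end{gathered}
\end{equation}
Thus any quantity that is $\lesssim un^{-c}$ with $c>0$ is $o(t_n)$. Since $s_n^*=s_n-\ln u$, we have $(1-o(1))s_n\le s_n^*\le2s_n$. Hence $t_n^*\asymp t_n(s)\asymp t_n\asymp\Phi(t_n)-1/2$. We often use the identities
\begin{equation}\label{scale}
g(yx)=y^\mu g(x)+g(y)x,\qquad xg'(x)=\mu g(x)-x,\qquad g''(x)=-\mu x^{\mu-2}.
\end{equation}

Besides the classical Berry-Esseen theorem and Bernstein's inequality, we use two results from \cite{Petrov}. Rosenthal's inequality states that
\[
\ee\Big|\sum_i\xi_i\Big|^q\le C_q\Big(\sum_i\ee\xi_i^2\Big)^{q/2}+C_q\sum_i\ee|\xi_i|^q
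\]
for independent centered $\xi_i$ and $q\ge2$. Esseen's inequality states that, for $\tau,T>0$,
\begin{equation}\label{esseen}
\sup_x|\pp(X\le x)-\Phi(x/\tau)|\le C\int_{-T}^T\big|\ee e^{\ii\omega X}-e^{-\tau^2\omega^2/2}\big|\frac{d\omega}{|\omega|}+\frac C{\tau T}.
\end{equation}
Below, ``within'' refers to Kolmogorov distance when applied to laws.

\begin{lem}\label{pert}
Let $Y$ be within $\delta$ of $N(b,\tau^2)$. Suppose that $|Y'-Y|\le\epsilon(|Y|+\tau)$ outside an event of probability $\delta'$, where $\epsilon\le1/2$. Then $Y'$ is within $\delta+\delta'+C\epsilon(1+|b|/\tau)$ of $N(b,\tau^2)$.
\end{lem}
\begin{proof}
The maps $y\mapsto y\pm\epsilon(|y|+\tau)$ are increasing and enclose $Y'$ outside the exceptional event. Moreover, $|y|+\tau$ times the density of $N(b,\tau^2)$ at $y$ is at most $C(1+|b|/\tau)$.
\end{proof}

Let $G(w)=g(w^2)$. Let $\mathcal S_0$ be the space of real Schwartz functions whose Fourier transform vanishes in a neighborhood of $[-2,2]$. With $\psi_\pm$ the positive and negative parts of $\psi$, put $\|\psi\|=\max_\pm\int\psi_\pm|w|^{2\alpha}dw$.

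\begin{lem}\label{dual}
We have $0<\beta<\infty$ and $2\beta=\sup\{\int G\psi:\psi\in\mathcal S_0,\ \|\psi\|=1\}$.
\end{lem}
\begin{proof}
Take a real even Schwartz function $\chi$ whose Fourier transform is supported in $[-2,2]$ and equals $1$ near $0$. Its moments of positive order vanish, and $G^{(4)}$ is bounded on $|w|\ge1$. By Taylor's formula, $G*\chi-G$ is bounded. For $\Psi=G*\chi-(G*\chi)(0)$, the difference $\Psi-G$ is therefore bounded, and near $0$ it is $O(w^2+|G(w)|)=O(|w|^{2\alpha})$. Hence $\beta<\infty$.

Call the supremum $2\beta'$. By the Paley-Wiener-Schwartz theorem, an admissible $\Psi$ annihilates $\mathcal S_0$. So $\int G\psi=\int(G-\Psi)\psi\le(\beta_-+\beta_+)\|\psi\|$, and $\beta'\le\beta$.

Conversely, $\|\cdot\|$ is an equivalent norm on real $L^1(|w|^{2\alpha}dw)$, with dual norm $\|h_+\|_\infty+\|h_-\|_\infty$. The Hahn-Banach theorem gives $h$ of dual norm $2\beta'$ such that $G-h|w|^{2\alpha}$ annihilates $\mathcal S_0$. This function has spectrum in $[-2,2]$, so it agrees almost everywhere with an entire function of type at most $2$. Take its even part. If $\alpha>0$ it vanishes at $0$ by continuity. If $\alpha=0$, subtract its value at $0$. We obtain an admissible triple with $\beta_-+\beta_+=2\beta'$, so $\beta\le\beta'$. Finally, $\beta'=0$ would make $G$ entire, which it is not.
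\end{proof}

Our estimator starts from the correction of Miller-Madow type
\[
g_*(j)=g(j)+\tfrac\mu2j^{\mu-1}\quad(j\ge1),\qquad g_*(0)=0.
\]
For a Poisson variable $N_\lambda$ with mean $\lambda>0$, put
\[
b(\lambda)=\ee g_*(N_\lambda)-g(\lambda),\qquad
r_\lambda(j)=g_*(j)-\ee g_*(N_\lambda)-g'(\lambda\vee1)(j-\lambda).
\]

\begin{lem}\label{poisson}
For all $\lambda>0$, $\lambda|b(\lambda)|+\lambda|b'(\lambda)|\le C\lambda^\alpha$. For $q\ge2$, $\ee|r_\lambda(N_\lambda)|^q$ is at most $C_q\lambda$ if $\lambda<1$, and at most $C_q\lambda^{q(\mu-1)}$ if $\lambda\ge1$.
\end{lem}
\begin{proof}
Note that $b'(\lambda)=\ee[g_*(N_\lambda+1)-g_*(N_\lambda)]-g'(\lambda)$. For $\lambda<1$ the claims follow from $g_*(0)=0$, $|g_*(j)|\le Cj^2$ and $\lambda|g'(\lambda)|\le C\lambda^\alpha$.

Let $\lambda\ge1$. The event $|N_\lambda-\lambda|>\lambda/2$ contributes $O(e^{-c\lambda})$ to each expectation. On its complement, use Taylor's formula and the central moments $\lambda,\lambda,O(\lambda^2)$ of orders two, three and four. This gives
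\begin{gather*}
\ee g(N_\lambda)=g(\lambda)-\tfrac\mu2\lambda^{\mu-1}+O(\lambda^{\mu-2}),\\
\ee (g_*-g)(N_\lambda)=\tfrac\mu2\lambda^{\mu-1}+O(\lambda^{\mu-2}).
\end{gather*}
So $b(\lambda)=O(\lambda^{\mu-2})$. In the same way, $g_*(j+1)-g_*(j)=g'(j)+O(j^{\mu-2})$ gives $b'(\lambda)=O(\lambda^{\mu-2})$. The first claim follows because $\mu-1\le\alpha$. The second follows from $\|(g_*-g)(N_\lambda)\|_q\le C_q\lambda^{\mu-1}$ and
\[
|g(j)-g(\lambda)-g'(\lambda)(j-\lambda)|\le C\lambda^{\mu-2}(j-\lambda)^2,\qquad j\ge0,
\]
which reduces to the case $\lambda=1$ by \eqref{scale}.
\end{proof}

\begin{lem}\label{corr}
Let $(\Psi,\beta_-,\beta_+)$ be admissible. There is a real sequence $f$ with $f(0)=0$ and $\|f\|_\infty\lesssim e^{s/2}$ such that $F(z)=e^{-z}\sum_jf(j)z^j/j!$ satisfies, for $\lambda>0$ and $|\vartheta|\le1/L$,
\begin{gather}
-\beta_-s^{\alpha-\mu}e^{-\lambda/L}-\frac CL\le\frac{b(\lambda)+F(\lambda)}{\lambda^\alpha}\le\beta_+s^{\alpha-\mu}e^{-\lambda/L}+\frac CL,\label{Fbias}\\
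F(\lambda)\lesssim1\wedge\lambda,\qquad F(\lambda e^{\ii\vartheta})-F(\lambda)\lesssim|\vartheta|(1\wedge\lambda).\label{Fsector}
\end{gather}
\end{lem}
\begin{proof}
The function $Q(z)=s^{-\mu}(\Psi(\sqrt{sz})-g(s)z)$ is entire and $Q(0)=0$. By \eqref{scale},
\begin{equation}\label{Qg}
-\beta_-s^{\alpha-\mu}\lambda^\alpha\le Q(\lambda)-g(\lambda)\le\beta_+s^{\alpha-\mu}\lambda^\alpha .
\end{equation}
On the real line $|\Psi(w)|\le C(1+|w|)^4$. The Phragm\'en-Lindel\"of theorem, applied to $\Psi(w)/(w\pm\ii)^4$ in the two half-planes, gives
\begin{equation}\label{Qgrowth}
Q(z)\lesssim(1+|z|)^2\exp\big(2\sqrt s\,|\Im\sqrt z|\big).
\end{equation}
Write $e^zQ(z)=\sum_jU(j)z^j/j!$. On the circle $|z|=j\ge1$ we have $\Re z=j-2y^2$, where $y=\Im\sqrt z$. Cauchy's estimate and Stirling's formula yield
\[
U(j)\lesssim j!\,j^{-j}e^j\,j^2\max_ye^{2\sqrt s|y|-2y^2}\lesssim j^3e^{s/2}.
\]
Put $\rho=1-1/L$ and $f(j)=\rho^j(U(j)-g_*(j))$. Then $f(0)=0$, $\|f\|_\infty\lesssim e^{s/2}$ and
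\begin{equation}\label{Fform}
F(z)=e^{-z/L}\Big(Q(\rho z)-e^{-\rho z}\sum_jg_*(j)\frac{(\rho z)^j}{j!}\Big).
\end{equation}
In particular,
\[
b(\lambda)+F(\lambda)=e^{-\lambda/L}(Q-g)(\rho\lambda)+\big[b(\lambda)-e^{-\lambda/L}b(\rho\lambda)\big].
\]
By Lemma \ref{poisson} the bracket is $O(\lambda^\alpha/L)$, so \eqref{Qg} gives \eqref{Fbias}.

In the sector $|\arg z|\le1/L$, \eqref{Qgrowth} and \eqref{Fform} give
\[
F(z)\lesssim(1+|z|)^2e^{-3|z|/(4L)}\big(e^{\sqrt{s|z|}/L}+e^{|z|/(2L^2)}\big)\lesssim1,
\]
because $\sqrt{s|z|}\le s+|z|/4$. They also give $F(z)\lesssim1$ on the disc $|z|\le1/s$. Since $F(0)=0$, Schwarz's lemma shows that $F(z)\lesssim1\wedge|z|$ in the sector. A second application, to $\vartheta\mapsto F(\lambda e^{\ii\vartheta})-F(\lambda)$ on the complex disc $|\vartheta|\le1/L$, completes \eqref{Fsector}.
\end{proof}

The next lemma is the main step in the upper bounds.

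\begin{lem}\label{est}
There are an estimator $\tilde\theta$, a number $0<v\lesssim kn^{1-2\mu}e^s$ not depending on $\bP$, and numbers $B(\bP)$ with $|B(\bP)|\le(1+\eps)\sigma_0t_n(s)$, such that $\sqrt n(\tilde\theta-\theta)$ is within $o(t_n)$ of $N(B(\bP),\sigma^2+v)$.
\end{lem}
\begin{proof}
\emph{Step 1: construction.} Choose an admissible triple with $\beta_-+\beta_+<2(1+\eps)\beta$, and take $f$ from Lemma \ref{corr}. Let $m=\lfloor n-n^{1-\kappa}L\rfloor$, and let $N$ be an independent Poisson variable with mean $m$. We have $|N-m|\le\sqrt n\ln n$ w.o.p., and we set the estimator equal to $0$ otherwise. In the analysis we may therefore extend the sample to an infinite sequence and ignore this exception. The counts $N_i$ of the letters among $X_1,\dots,X_N$ are independent Poisson variables with means $\lambda_i=mp_i$.

Let $K_0=\lceil2C_0k\rceil$ and $\hat K_0=\#\{i:N_i>0\}$. Since $\sum(1\wedge\lambda_i)\le C_0k$, we have $\hat K_0\le K_0$ w.o.p. Put $\Lambda=(1+\|f\|_\infty)\ln n$. For each observed letter, independently given the counts, draw $Y_i$ from the probability density
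\[
\varphi(y)\big(1+\Lambda^{-1}f(N_i)\,y\,I_{\{|y|\le\ln n\}}\big).
\]
With an independent standard normal $Y_0$, define
\begin{gather*}
Y=\Lambda\Big(\sum_{i:N_i>0}Y_i+\sqrt{(K_0-\hat K_0)_+}\;Y_0\Big),\qquad v=m^{1-2\mu}K_0\Lambda^2,\\
S=m^{-\mu}\Big(\sum_ig_*(N_i)+Y\Big)+g(1/m)N,\\
\xi=N/m-1,\qquad\theta^\circ=S-(\mu S-1)\xi .
\end{gather*}
The bound on $v$ follows from Lemma \ref{corr}. The estimator $\tilde\theta$ will be $\theta^\circ$ minus a constant.

\emph{Step 2: decomposition.} Put $\bar g=\sum p_ig'(p_i)=\mu\theta-1$ and $\ell_i=g'(p_i\vee m^{-1})-\bar g$. By \eqref{scale} and $g(\lambda)\le C\lambda^\alpha$,
\[
0\le\theta=m^{-\mu}\sum_ig(\lambda_i)+mg(1/m)\lesssim n^{1/2-\kappa}.
\]
Also $\lambda(g'(\lambda)-g'(1))^2\le C\lambda^\alpha$ for $\lambda<1$. Hence
\begin{equation}\label{ell}
\begin{gathered}
|\bar g|+\sup_i|\ell_i|\lesssim n^{1/2-\kappa},\\
\sum_ip_i(\ell_i-g'(p_i)+\bar g)^2\le Cm^{1-2\mu}k\le Ce_n^2 .
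\end{gathered}
\end{equation}
In particular, $\tilde\sigma^2=\sum p_i\ell_i^2$ satisfies $|\tilde\sigma-\sigma|\le Ce_n$. With $V=S-\theta-\bar g\xi$, direct calculation gives
\begin{equation}\label{decomp}
\theta^\circ-\theta=(1-\mu\xi)V-\mu\bar g\xi^2,\qquad\sqrt m\,V=X+\mathcal R+B^\circ,
\end{equation}
where
\begin{gather*}
X=W+m^{1/2-\mu}\Big(Y-\sum_iF(\lambda_i)\Big),\qquad W=m^{-1/2}\sum_i\ell_i(N_i-\lambda_i),\\
\mathcal R=m^{1/2-\mu}\sum_ir_{\lambda_i}(N_i),\qquad B^\circ=m^{1/2-\mu}\sum_i(b+F)(\lambda_i).
\end{gather*}
Since $\mu-1\le\alpha$, we have
\begin{equation}\label{squares}
\sum_{\lambda_i<1}\lambda_i+\sum_{\lambda_i\ge1}\lambda_i^{2\mu-2}\le Ckn^{(\mu-1)_+}.
\end{equation}
Lemma \ref{poisson} and Rosenthal's inequality give $\|\mathcal R\|_q\le C_qe_n$ for every $q\ge2$. Thus $|\mathcal R|\le n^{\eta/4}e_n$ w.o.p.

\emph{Step 3: the law of $X$.} Let $|\omega|\le1/e_n$, $\zeta=\omega m^{1/2-\mu}$ and $\vartheta_i=\omega\ell_i/\sqrt m$. By \eqref{basic} and \eqref{ell}, $|\zeta|+|\vartheta_i|\lesssim n^{-\eta/2}$. Given the counts, the characteristic function of $\Lambda Y_i$ at $\zeta$ equals
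\[
e^{-\Lambda^2\zeta^2/2}(1+\ii\zeta f(N_i))+O(e^{-L/2}),
\]
and the main term has modulus at most one. So on $\{\hat K_0\le K_0\}$ the conditional characteristic function of $Y$ differs by $O(K_0e^{-L/2})$ from
\[
\Xi=e^{-v\omega^2/2}\prod_i(1+\ii\zeta f(N_i)).
\]
By independence, $\ee|\Xi|^2\le\exp(\zeta^2(C_0k\|f\|_\infty^2-K_0\Lambda^2))\le1$. The Cauchy-Schwarz inequality then shows that $\{\hat K_0>K_0\}$ contributes $O(n^{-A})$. Using
\[
\ee\big[e^{\ii\vartheta N_\lambda}f(N_\lambda)\big]=F(\lambda e^{\ii\vartheta})\,\ee e^{\ii\vartheta N_\lambda},
\]
we obtain, for every $A$,
\[
\ee e^{\ii\omega X}=e^{-v\omega^2/2}\,\ee e^{\ii\omega W}\prod_i\big(1+\ii\zeta F(\lambda_ie^{\ii\vartheta_i})\big)e^{-\ii\zeta F(\lambda_i)}+O(n^{-A}).
\]
The large sequence $f$ now appears only through $v$ and $F$. By \eqref{Fsector}, the logarithm of the product is
\[
\lesssim\sum_i(1\wedge\lambda_i)(|\zeta\vartheta_i|+\zeta^2)\lesssim\omega^2un^{-\kappa}=\omega^2e_n^2 .
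\]
Furthermore $\ee e^{\ii\omega W}=\exp\sum_i\lambda_i(e^{\ii\vartheta_i}-1-\ii\vartheta_i)$. This exponent differs from $-\tilde\sigma^2\omega^2/2$ by $\lesssim\tilde\sigma^2|\omega|^3n^{-\kappa}$. Put $\tau^2=\tilde\sigma^2+v\ge\sigma_0^2/2$. Both errors are $o(\tau^2\omega^2)$ in our range, so
\[
\ee e^{\ii\omega X}-e^{-\tau^2\omega^2/2}\lesssim\tau^2\omega^2(e_n^2+|\omega|n^{-\kappa})e^{-\tau^2\omega^2/4}+n^{-A}.
\]
For $|\omega|\le n^{-A}$ we bound the left side instead by $|\omega|(\ee|X|+\tau)\le|\omega|n^C$. Take $A$ large and apply \eqref{esseen} with $T=1/e_n$. The distance from $X$ to $N(0,\tau^2)$, and hence to $N(0,\sigma^2+v)$, is $\lesssim e_n$.

\emph{Step 4: the bias.} We claim that
\begin{equation}\label{budget}
\sum_ip_i^\alpha e^{-mp_i/L}\le(1+o(1))R.
\end{equation}
For the class \eqref{class}, the first $J$ letters contribute at most $J(L/m)^\alpha=o(R)$.

In the setting of Theorem \ref{C}, let $q$ be the total mass of the letters with $p_i>n^{-1/2}$. The left side of \eqref{budget} is at most $1-q+o(1)$, so we may suppose $q\le1/2$. The variable $Z=p_{X_1}^{\mu-1}I_{\{p_{X_1}>n^{-1/2}\}}$ lies in $[0,q^{\mu-1}]$ and vanishes with probability $1-q$. Therefore $\mathrm{Var}Z\le\ee(Z-q^\mu)^2\le q^{2\mu-1}(1-q)$. This gives $\sigma_0\le\varsigma(q)+o(1)$, so $q\ge q_0-o(1)$, and \eqref{budget} follows.

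Since $1/L=o(s^{\alpha-\mu})$, \eqref{Fbias} and \eqref{budget} yield
\[
-\beta_--o(1)\le\frac{B^\circ}{us^{\alpha-\mu}}\le\beta_++o(1).
\]
In particular $B^\circ$ is bounded. The quantities $\xi$, $\sqrt m\,\bar g\xi^2$ and $\sqrt{n/m}-1$ are all $\lesssim n^{-\kappa}$ w.o.p. By \eqref{decomp} and Lemma \ref{pert}, $\sqrt n(\theta^\circ-\theta)$ is within $O(n^{\eta/4}e_n)=o(t_n)$ of $N(B^\circ,\sigma^2+v)$. It remains to put
\[
\tilde\theta=\theta^\circ-\frac{(\beta_+-\beta_-)us^{\alpha-\mu}}{2\sqrt n}.\qedhere
\]
\end{proof}

\begin{lem}\label{sd}
Let $\hat\bP_m$ be the empirical distribution of $X_1,\dots,X_m$, with $m$ as above. Then $\sigma(\hat\bP_m)-\sigma(\bP)\lesssim e_n$ w.o.p.
\end{lem}
\begin{proof}
Let $M_i=m\hat p_i$ be the counts and $\lambda_i'=\lambda_i\vee1$. With overwhelming probability, $\sum_{\lambda_i<1}M_i\le2C_0k$ and $|M_i-\lambda_i'|\le2L\sqrt{\lambda_i'}$ for all $i$. For the latter, use Bernstein's inequality for the at most $m$ letters with $\lambda_i\ge1$, and $\pp(M_i\ge j)\le\lambda_i/j!$ for the others. On this event, both $M_i/\lambda_i'$ and its reciprocal are $\lesssim1$ whenever $M_i\ge1$. By \eqref{scale} and \eqref{squares},
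\begin{align*}
\sum_{M_i\ge1}\hat p_i\big(g'(\hat p_i)-\bar g-\ell_i\big)^2
&=m^{1-2\mu}\sum_{M_i\ge1}M_i\big(g'(M_i)-g'(\lambda_i')\big)^2\\
&\lesssim m^{1-2\mu}\sum_{M_i\ge1}(\lambda_i')^{2\mu-2}\lesssim e_n^2 .
\end{align*}
So $\sigma(\hat\bP_m)$ differs by $\lesssim e_n$ from the empirical standard deviation of $\ell_{X_1},\dots,\ell_{X_m}$. Apply Bernstein's inequality to these centered variables and to their squares. By \eqref{ell}, their empirical standard deviation differs from the true one by $\lesssim n^{-\kappa}$ w.o.p. The true one differs from $\sigma$ by at most $Ce_n$, again by \eqref{ell}.
\end{proof}

We next construct the distributions for the lower bounds. By Lemma \ref{dual}, choose $\psi\in\mathcal S_0$ with $\|\psi\|=1$ and $\int G\psi\ge2(1-\eps)\beta$. All moments of $\psi$ vanish, so $Z_0=\int\psi_\pm$ and $Z_2=\int w^2\psi_\pm$ do not depend on the sign. Put
\[
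r=(1+\eps)ns,\qquad K_1=\lfloor(1-\eps)Z_0Rr^\alpha\rfloor,\qquad\pi_n=\frac{K_1Z_2}{Z_0r}.
\]
Fix $0<\delta<\min\{\eta/10,\eps(\mu-1/2)/14\}$. Under the prior with sign $\pm$, let $x_1,\dots,x_{K_1}$ be independent with the following law. With probability $1-n^{-5\delta}$, $x_i=w^2$, where $w$ has density $\psi_\pm/Z_0$. Otherwise $x_i$ is exponential with mean $sn^\delta$.

For the class \eqref{class} we have $\pi_n\to0$. By continuity we can choose a strictly positive distribution $q^\circ$ on $\{1,\dots,J\}$ with $\sigma_0<\sigma(q^\circ)\le(1+\eps)\sigma_0$. In the setting of Theorem \ref{C} we have $Z_2=1$ and $\pi_n\to(1-\eps)(1-q_0)$, and we take $q^\circ(1)=1$.

Define a distribution $q$ on $\{1,\dots,J,*\}$ by $q(i)=(1-\pi_n)q^\circ(i)$ and $q(*)=\pi_n$. Put $\gamma(i)=g'(q(i))$ for $i\le J$, and
\[
\gamma(*)=g'(0)\quad(\mu>1),\qquad\gamma(*)=\sum_{i\le J}q^\circ(i)\gamma(i)\quad(\mu\le1).
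\]
Let $\bar\sigma^2=\mathrm{Var}_q\gamma$ and $\ell=(\gamma-\ee_q\gamma)/\bar\sigma$. Then $\bar\sigma$ tends to $\sigma(q^\circ)$ in the first setting and to $\varsigma(q_0+\eps(1-q_0))$ in the second. In both, the limit exceeds $\sigma_0$ and $\ell$ is bounded. For $h\in[0,1]$ let $q^h=q\,(1+h\ell/\sqrt n)$, and define the random distribution $\bP^h$ by
\[
p_i=q^h(i)\quad(i\le J),\qquad p_{J+i}=q^h(*)\frac{x_i}{x_1+\dots+x_{K_1}}\quad(i\le K_1).
\]
Finally, let $\Pi_\pm$ be the marginal law of $(N_1',\dots,N_{K_1}')$, where given $x$ the $N_i'$ are independent Poisson variables with means $x_i/s$. Put $\mathcal H^2=\sum(\sqrt{\Pi_+}-\sqrt{\Pi_-})^2$.

\begin{lem}\label{prior}
There are deterministic numbers $\theta_*$ and $\tau_n\asymp t_n$ with the following properties.
\begin{enumerate}[$(1)$]
\item $\tau_n\ge(1-C'\eps)t_n(s)$ for large $n$, with $C'$ independent of $\eps$.
\item Under the prior with sign $\pm$, w.o.p.\ and uniformly in $h\in[0,1]$, we have $\bP^h\in\cP_n$,
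\[
\sigma(\bP^h)=\bar\sigma+o(t_n),\qquad\frac{\sqrt n(\theta(\bP^h)-\theta_*)}{\bar\sigma}=h\pm\tau_n+o(t_n).
\]
\item $\mathcal H^2\lesssim kn^{7\delta}e^{-s}$.
\end{enumerate}
\end{lem}
\begin{proof}
Put $\tau_n=\sqrt nK_1r^{-\mu}\int G\psi/(2Z_0\bar\sigma)$. Then (1) is immediate, and $K_1r^{-\mu}\asymp t_n/\sqrt n$.

Let $\chi$ be one of $x,x^\alpha,x^\mu,g(x),xg'(x)^2$. Each is $O((1+x)^4)$. The exponential component changes the mean of $\chi$ by $O(s^4n^{-\delta})$. By Rosenthal's inequality, every $L^p$ norm, $p<\infty$, of the centered sample mean is $O(s^4n^{4\delta}K_1^{-1/2})$, which is bounded by a negative power of $n$. Hence, w.o.p.,
\begin{equation}\label{lln}
\frac1{K_1}\sum_i\chi(x_i)=\frac1{Z_0}\int\chi(w^2)\psi_\pm(w)\,dw+o(1).
\end{equation}
We work on this event. There $p_{J+i}=yx_i$ with $y=(1+o(1))/r$, and $\sum_ip_{J+i}^\alpha\le(1-\eps+o(1))R$.

For $h=0$, \eqref{scale} gives $\sum_ig(yx_i)=y^\mu\sum_ig(x_i)+\pi_ng(y)/y$. Since $(g(y)/y)'=-y^{\mu-2}$, replacing $y$ by $1/r$ costs $o(K_1r^{-\mu})$. Together with \eqref{lln}, this proves the formula for $\theta(\bP^0)$, with $\theta_*$ the midpoint of the two resulting values.

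Suppose $\mu>1$. Then $g'$ is bounded on $[0,1]$, $g'(p)-g'(0)=O(p^{\mu-1})$ and $\sum_ip_{J+i}^\mu=O(n^{-1/2})$. It follows that $\sigma^2(\bP^h)=\bar\sigma^2+O(n^{-1/2})$ and
\begin{equation}\label{shift}
\theta(\bP^h)-\theta(\bP^0)=\frac h{\sqrt n}\ee_q[\gamma\ell]+O(n^{-1})=\frac{h\bar\sigma}{\sqrt n}+O(n^{-1}).
\end{equation}
Suppose $\mu\le1$. Then $\ell(*)=0$, so only the first $J$ masses move and \eqref{shift} holds again. From $g'(yx)=y^{\mu-1}g'(x)+g(y)/y$ and \eqref{lln},
\[
\sum_ip_{J+i}\big(1+g'(p_{J+i})^2\big)\lesssim kn^{1-2\mu}=un^{-\kappa}.
\]
Thus $\sigma^2(\bP^h)=\bar\sigma^2+o(t_n)$ in this case too. As $n^{-1/2}=o(t_n)$, this proves (2).

For (3), let $\mathsf p_j(\lambda)=e^{-\lambda}\lambda^j/j!$. For real $w$ and $y$,
\[
\big|\mathsf p_j((w+\ii y)^2/s)\big|=e^{2y^2/s}\,\mathsf p_j((w^2+y^2)/s).
\]
Since $\mathsf p_j\le1$ on $[0,\infty)$ and $\int_0^\infty\mathsf p_j=1$, the integral of this over $w$ is at most $3\sqrt s\,e^{2y^2/s}$. Shift the contour to $|y|=s/2$. This shows that the Fourier transform of $\mathsf p_j(w^2/s)$ is at most $3\sqrt s\,e^{-s/2}$ in modulus outside $[-2,2]$. By Parseval's formula,
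\[
\Big|\int\mathsf p_j(w^2/s)\psi(w)\,dw\Big|\le C\sqrt s\,e^{-s/2}.
\]
For $j\le n^\delta$, the exponential component gives $\pp(N_1'=j)\ge cn^{-6\delta}$ under both priors. These $j$ therefore contribute $O(n^{7\delta}se^{-s})$ to the squared Hellinger distance for one coordinate. The remaining $j$ contribute at most $Z_0^{-1}\int|\psi(w)|\,\pp(N_{w^2/s}>n^\delta)\,dw=O(n^{-A})$. Subadditivity over the $K_1\lesssim k$ coordinates proves (3).
\end{proof}

Let $\qq_{h,\pm}=(q^h)^{\otimes n}\otimes\Pi_\pm$. The point of the last lemma is that it contains $\mathcal H^2$, where the triangle inequality would give $\mathcal H$.

\begin{lem}\label{test}
For fixed $h\in(0,1]$, the total variation distance between $\qq_{0,-}$ and $\qq_{h,+}$ is at most $2\Phi(h/2)-1+C_h(\mathcal H^2+n^{-1/2})$.
\end{lem}
\begin{proof}
Let $\mathcal L_h$ be the likelihood ratio of $(q^h)^{\otimes n}$ to $q^{\otimes n}$. Let $z=(\Pi_+-\Pi_-)/(\Pi_++\Pi_-)$, regarded as a random variable under $(\Pi_++\Pi_-)/2$. Then $|z|\le1$, $\ee z=0$ and $\ee z^2\le\mathcal H^2$. One minus the total variation distance equals $\ee\Gamma_n(z)$, where
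\[
\Gamma_n(x)=\ee_{q^{\otimes n}}\min\{(1+x)\mathcal L_h,\,1-x\}.
\]
Under $q^{\otimes n}$, $\ln\mathcal L_h$ is a sum of independent terms of size $O(n^{-1/2})$. Its mean is $-h^2/2+O(n^{-1/2})$ and its variance is $h^2+O(n^{-1/2})$. The minimum above is monotone in $\ln\mathcal L_h$ and lies in $[0,2]$. The Berry-Esseen theorem thus gives $\Gamma_n=\Gamma+O(n^{-1/2})$ uniformly on $[-1,1]$, where
\[
\Gamma(x)=\ee\min\{(1+x)e^{hZ-h^2/2},\,1-x\},\qquad Z\sim N(0,1).
\]
The function $\Gamma$ is nonnegative and smooth near $0$, so $\Gamma(x)\ge\Gamma(0)+\Gamma'(0)x-C_hx^2$ on $[-1,1]$. Take expectations and use $\Gamma(0)=2-2\Phi(h/2)$.
\end{proof}

\begin{proof}[{\bf Proof of the upper bounds in Theorems \ref{A}--\ref{C}}]
Take $\tilde\theta$ from Lemma \ref{est} and put $d=(1+\eps)\sigma_0t_n(s)$. Let $\hat\theta_n=\tilde\theta\pm d/\sqrt n$, with an independent fair sign. For $|b|\le t$, monotonicity in $b$ gives
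\[
\sup_x\Big|\frac{\Phi(x-b-t)+\Phi(x-b+t)}2-\Phi(x)\Big|\le\sup_x\frac{\Phi(x+2t)-\Phi(x)}2=\Phi(t)-\frac12 .
\]
Consequently,
\begin{equation}\label{upper}
\sup_{\bP\in\cP_n}d_\bP\Big(\frac{\sqrt n(\hat\theta_n-\theta)}{\sqrt{\sigma^2+v}}\Big)\le\Phi\big((1+\eps)t_n(s)\big)-\frac12+o(t_n).
\end{equation}

For standardization by $\sigma$, take $s=(1-\eps)s_n$. Then $v\lesssim ue^{-\eps s_n}$, so $v=o(t_n)$. By Lemma \ref{pert} we may delete $v$ from \eqref{upper}.

For studentization, take $s=(1-\eps)s_n^*$ and $\hat\sigma_n^2=\sigma^2(\hat\bP_m)+v$. Now $v\lesssim e^{-\eps s_n^*}$, so $v\to0$. By Lemma \ref{sd}, $\hat\sigma_n$ is consistent and $\hat\sigma_n/\sqrt{\sigma^2+v}-1\lesssim e_n$ w.o.p. By Lemma \ref{pert} we may replace $\sqrt{\sigma^2+v}$ by $\hat\sigma_n$ in \eqref{upper}.

The function $\Phi-1/2$ is concave on $[0,\infty)$, and $\mu-\alpha\le1$. So in both cases the bound exceeds the asserted value by a factor of at most $(1+\eps)/(1-\eps)+o(1)$. Letting $\eps\to0$ slowly with $n$ finishes the proof.
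\end{proof}

\begin{proof}[{\bf Proof of the lower bounds in Theorems \ref{A}--\ref{C}}]
An observation from $\qq_{h,\pm}$ consists of a sequence $X_1',\dots,X_n'$ in $\{1,\dots,J,*\}$ and the counts $N_i'$. List $N_i'$ copies of each letter $J+i$ in uniformly random order, and replace the successive stars by the successive entries of this list.

Given $x$ and its length, the list is an independent sample with probabilities proportional to $x_i$. On the event \eqref{lln} its length is Poisson with mean $(1+\eps+o(1))n\pi_n$. The number of stars is binomial with mean $(1+o(1))n\pi_n$, and $n\pi_n\ge n^{\eta/2}$. So the list is long enough w.o.p. Given $x$, the resulting sequence therefore coincides w.o.p.\ with a sample of size $n$ from $\bP^h$. The procedure does not use $h$, $x$ or the sign. Apply an arbitrary estimator to its output, and put $T=\sqrt n(\hat\theta_n-\theta_*)/\bar\sigma$.

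\emph{Standardization by $\sigma$.} Let $\Delta_n$ be the worst-case Kolmogorov distance of the estimator. Take $s=(1+\eps)s_n$. By Lemma \ref{prior}(3), $\mathcal H^2\lesssim un^{7\delta}e^{-\eps s_n}$, so $\mathcal H^2=o(t_n)$. Conditioning on $x$ and using Lemma \ref{prior}(2), we get
\begin{equation}\label{lawT}
\sup_y\big|\qq_{h,\pm}(T\le y)-\Phi(y-h\mp\tau_n)\big|\le\Delta_n+o(t_n).
\end{equation}
Compare the probabilities of $\{T\le h/2\}$ under $\qq_{0,-}$ and $\qq_{h,+}$. Lemma \ref{test} gives
\[
2\Phi(h/2+\tau_n)-1-2\Delta_n\le2\Phi(h/2)-1+o(t_n).
\]
Therefore
\[
\Delta_n+o(t_n)\ge\int_0^{\tau_n}\varphi(y+h/2)\,dy\ge e^{-h^2/8-h\tau_n/2}\Big(\Phi(\tau_n)-\frac12\Big).
\]
Divide by $\Phi(t_n)-1/2$, and let $n\to\infty$, then $h\to0$, then $\eps\to0$. Lemma \ref{prior}(1) gives the required bound.

\emph{Studentization.} Now let $\Delta_n$ be the worst-case studentized distance. By consistency and Lemma \ref{pert}, the distance under standardization by $\sigma$ is at most $\Delta_n+o(1)$. It suffices to argue along subsequences on which $t_n^*$ converges. If the limit is positive, then $u=n^{o(1)}$ and $t_n^*\sim t_n$, and the preceding case applies. We may thus assume that $t_n^*\to0$ and $\Delta_n\le t_n^*$.

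Take $s=(1+\eps)s_n^*$. Then $\mathcal H^2\lesssim u^2n^{7\delta}e^{-\eps s_n^*}$, so the total variation distance between $\qq_{h,+}$ and $\qq_{h,-}$ is at most $\mathcal H=o(t_n)$. Whatever $\hat\sigma_n$ is, the event $\{\hat\theta_n\le\theta\}$ has probability between $1/2-\Delta_n$ and $1/2+\Delta_n$ throughout $\cP_n$. With $\tau_n'=(1-\eps)\tau_n$, Lemma \ref{prior}(2) gives, uniformly in $h$,
\begin{align*}
\qq_{h,-}(T\le h-\tau_n')&\ge\tfrac12-\Delta_n-o(t_n),\\
\qq_{h,+}(T\le h+\tau_n')&\le\tfrac12+\Delta_n+o(t_n).
\end{align*}
Hence $\qq_{h,-}(|T-h|<\tau_n')\le2\Delta_n+o(t_n)$. Integration over $h$ yields
\begin{equation}\label{window}
\frac{\Delta_n}{\tau_n'}+o(1)\ge\ee_{\qq_{0,-}}\Big[\frac1{2\tau_n'}\int_0^1\mathcal L_hI_{\{|T-h|<\tau_n'\}}\,dh\Big].
\end{equation}

Put $W_n=n^{-1/2}\sum_j\ell(X_j')$. Under $\qq_{0,-}$, $\ln\mathcal L_h-hW_n+h^2/2\to0$ in probability, uniformly in $h\in[0,1]$. As in \eqref{lawT}, $T$ converges in law to $N(h,1)$ under $\qq_{h,-}$. Let $(T_\infty,W_\infty)$ be a subsequential limit of $(T,W_n)$ under $\qq_{0,-}$. Both coordinates are standard normal.

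By Le Cam's third lemma \cite[Theorem 6.6]{vdV}, the limit law of $T$ under $\qq_{h,-}$ is the law of $T_\infty$ tilted by $e^{hW_\infty-h^2/2}$. Thus $\ee[T_\infty e^{hW_\infty-h^2/2}]=h$. Differentiating at $h=0$ gives $\ee T_\infty W_\infty=1$, so $T_\infty=W_\infty$.

The bracket in \eqref{window} therefore converges in law to $e^{W_\infty^2/2}I_{\{0<W_\infty<1\}}$, whose mean is $1/\sqrt{2\pi}$. Fatou's lemma gives $\liminf\Delta_n/\tau_n'\ge1/\sqrt{2\pi}$. Letting $\eps\to0$ completes the proof.
\end{proof}

\begin{proof}[{\bf Proof of Remark \ref{derand}}]
Only the upper bounds need attention. Our estimators use at most the first $n'=\lfloor m+\sqrt n\ln n\rfloor$ observations, and $\hat\sigma_n$ is not randomized. At least $n^{1-\kappa}$ disjoint pairs of observations remain. Since
\[
\sigma_0^2/2\le\mathrm{Var}\,\ell_{X_1}\le2\sup_i\ell_i^2\;\pp(X_1\ne X_2),
\]
\eqref{ell} shows that w.o.p.\ at least $n^{\kappa/2}$ of these pairs have unequal entries. Following von Neumann, the order within each such pair supplies a fair bit. Use these bits to select, on a uniform grid of mesh at most $1/n$, a quantile of the conditional law of $\hat\theta_n$ given $X_1,\dots,X_{n'}$. This changes the conditional distribution function by $O(1/n)=o(t_n)$.
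\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{H}}]
Take $\alpha=0$ and $R=K-J$, so that $\mathcal M_K\subset\cP_n$. Here $Z_0=1$ and $K_1\le R$, so the distributions $\bP^h$ in Lemma \ref{prior}(2) belong to $\mathcal M_K$. The preceding proofs therefore give both asymptotic formulas.

The last assertion follows from monotonicity in $K$. If $K=o(\sqrt n\ln n)$, compare with $\max\{K,\lceil n^{1/4}\rceil\}$. Otherwise compare with $\lfloor c\sqrt n\ln n\rfloor$ along a subsequence.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{classical}}]
Let $\hat\bP$ be the empirical distribution and $\hat\bP^{(j)}$ its version without $X_j$. The $\hat\bP^{(j)}$ average to $\hat\bP$, and the relative entropy $\mathrm{KL}$ is at most the chi-square divergence. Hence
\[
\hat H_{JK}-\hat H_n=\frac{n-1}n\sum_j\mathrm{KL}(\hat\bP^{(j)}\|\hat\bP)\le\frac{n-1}n\sum_j\frac{1/\hat p_{X_j}-1}{(n-1)^2}=\frac{\hat K-1}{n-1}.
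\]
So each of the three estimators is at most $\hat H_n+2\hat K/n$.

Give mass $e^{-4}/n$ to each of the $\lfloor R(e^4n)^\alpha\rfloor$ letters following $J$, and distribute the rest over $\{1,\dots,J\}$ in proportion to $q^\circ$. The rare letters have total mass $\asymp k/n\lesssim n^{-1/2}$. Thus $\sigma\to\sigma(q^\circ)$ and $\bP\in\cP_n$. When $\alpha=0$ and $R=K-J$, we also have $\bP\in\mathcal M_K$.

Let $M$ be the number of observations that fall on rare letters. Then $M\ge ck$ w.o.p., and $\hat K\le M+J$. Every summand in
\[
n\,\mathrm{KL}(\hat\bP\|\bP)=\sum_in\Big(\hat p_i\ln\frac{\hat p_i}{p_i}-\hat p_i+p_i\Big)
\]
is nonnegative, and the rare letters contribute at least $3M$. Therefore, w.o.p.,
\[
\frac{\sqrt n(\hat H-H)}\sigma\le W'-\frac{M-2J}{\sigma\sqrt n}\le W'-c'u,
\]
where $W'=(\sigma\sqrt n)^{-1}\sum_j(-\ln p_{X_j}-H)$. By the Berry-Esseen theorem, $W'$ is within $O(n^{-1/2}\ln n)$ of $N(0,1)$. So $\pp(\hat H\le H)\ge\Phi(c'u)-O(n^{-1/2}\ln n)$. Since $u=R_nn^{\alpha-1/2}\ge n^{\eta-1/2}$, the theorem follows.
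\end{proof}

\end{document}
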